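# Waiting Time Exponents and Starvation in Queues with Many Time-Varying Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority queues explain the broad waiting time distributions of human activity by competition among tasks. We study a finite list of recurring projects competing with at least one random task. A task of project $i$ has priority $wa^{\beta_i}$ at age $a$, where $w$ is uniform on $(0,1)$ and $\beta_i$ is any real number, and the highest priority is always executed. We prove that one recursion determines the tail exponents of all the cumulative waiting time distributions. Away from the phase boundaries, it also decides whether a project is executed at a positive rate, infinitely often at zero rate, or only finitely often. In particular, a project can starve although its priority grows without bound. For Barabási's list of $L\ge2$ tasks, with a common $\beta>0$ and no random task, we obtain the tail with its exact amplitude. The waiting time exponent is $1+(1-\beta^L)/(1-\beta^{L-1})$ for $\beta<1$ and $1+\beta+1/(L-1)$ for $\beta\ge1$, with an explicit logarithmic factor at $\beta=1$.

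## I. Introduction

People rarely act at a steady pace. In e-mail and letter correspondence the waiting time $\tau$ of a message is broadly distributed, $P(\tau)\sim\tau^{-\alpha}$, with $\alpha$ close to $1$ and $3/2$, respectively [1,2]. Later datasets have yielded many other exponents [3]. Barabási attributed such tails to a to-do list from which the most urgent task is taken first [1]. With priorities fixed in time, his model was solved for two tasks by Vázquez [4] and for longer lists by Anteneodo [5].

Urgency, however, changes while a task waits. Priorities growing as a power of age were introduced by Kleinrock and Finkelstein [6], and waiting time distributions are known for open queues with finitely many linearly accumulating classes [7]. In human dynamics, Blanchard and Hongler treated aging through population equations and earliest-deadline scheduling [8], and Jo simulated a finite list with deadlines [9]. Closest to our work is the model of Jo, Pan, and Kaski [10], in which one task with priority proportional to $t^\beta$ faces one random task that is redrawn at every step. They found $\alpha=2+\beta$ for unboundedly increasing and for slowly decreasing priorities. They closed by proposing lists with several ongoing projects, beginning with two projects and one random task. Their calculation uses the independence of the successive competitors. That independence is lost once a second project is present, because the competitor then ages too.

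In this paper, we determine the exponents for any number of projects, under the highest-priority-first protocol with uniform initial priorities. Suppose that there are $m\ge1$ random tasks. For a set $S$ of projects, order the exponents as $\beta_1\ge\beta_2\ge\cdots$, let $b_k$ be $\beta_k$ clipped to $[0,1]$, and put

$$\theta_0=m,\qquad \theta_k=\max\{\theta_{k-1},\,1+b_k\theta_{k-1}\},\qquad \Theta(S)=\theta_{|S|}.\tag{1}$$

The fate of project $i$ is decided by

$$\sigma_i=\beta_i+\frac1{\Theta(S\setminus i)}.\tag{2}$$

If $\sigma_i\ge0$, a new task of this project satisfies $P(\tau>t)=t^{-\sigma_i+o(1)}$. For $\sigma_i>0$ we express this as $\alpha=1+\sigma_i$, so that $\alpha$ always refers to the cumulative distribution. The project has a positive execution rate if $\sigma_i>1$, is executed infinitely often at zero rate if $0<\sigma_i<1$, and is eventually abandoned if $\sigma_i<0$. The same holds for $m=0$ if there are at least two projects and all priorities increase.

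Section II defines the model and proves these statements. Section III applies them to the two-project problem of Ref. [10] and derives the exact asymptotics of Barabási's model with increasing priorities. Section IV concludes.

## II. Model

We consider an agent with a set $S$ of $K$ sites, one for each project. At each step $t=1,2,\dots$, site $i$ holds a task with weight $w_i\in(0,1)$, age $a_i\in\{1,2,\dots\}$, and priority

$$x_i=w_i\,a_i^{\beta_i}.$$

There are also $m$ random tasks, whose priorities are drawn afresh at each step. The task with the highest priority, denoted by $M_t$, is executed. If it occupied a site, that site holds a new task of age $1$ at the next step. All other ages increase by one. New weights and random priorities are independent and uniform on $(0,1)$. The waiting time $\tau$ of a task is its age at execution.

We assume throughout that **either $m\ge1$, or $m=0$, $K\ge2$ and all $\beta_i>0$**. The lemmas also apply to every sublist, with $M_t=0$ if there is no task at all. For $K=m=1$ we recover the decreasing and the unbounded increasing deterministic models of Ref. [10], up to a shift of the clock and with unit scale factor.

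The state $(w_i,a_i)_{i\in S}$ is a Markov chain. We disregard the null set of initial states in which two tasks could ever tie. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the list and on auxiliary exponents.

As long as no site outside a subset $S'$ is executed, the sites of $S'$ and the random tasks evolve exactly as the *isolated list* $S'$ driven by the same random numbers. Put a new task with weight $w$ and exponent $\beta$ at site $i$, and let $M'_s$ be the highest priority in the isolated list $S'=S\setminus i$, with time counted from this moment. Then $M'$ is independent of $w$, and

$$\tau=\min\{s:M'_s<ws^\beta\},\qquad Q_t:=P(\tau>t\mid M')=\min\Big\{1,\min_{s\le t}s^{-\beta}M'_s\Big\}.\tag{3}$$

Long waits are thus governed by the rare steps at which all competitors have low priority. We call a step with $M_t<y$ a *lull* of level $y$, and write $T_y$ for the first such step.

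### A. Lull exponent

We will show that lulls occur on the time scale $y^{-\Theta(S)}$. The idea behind Eq. (1) is as follows. If a list needs a time $y^{-\theta}$ to produce a lull, an additional task with $0<\beta<1$ stays below $y$ for that long with probability about $y^{1+\beta\theta}$.

We first record the properties of the recursion. Define

$$f_i(\theta)=\max\{\theta,1+b_i\theta\},\qquad A(S)=\{i\in S:(1-b_i)\Theta(S)<1\}.$$

**Lemma 1.**

(a) $A(S)$ consists of the sites at which Eq. (1) increases strictly, and these have $\beta_i>0$. If $A(S)\subset S'\subset S$, then $\Theta(S')=\Theta(S)$ and $A(S')=A(S)$.

(b) For $j\notin S'$, we have $\Theta(S')\le\Theta(S'\cup j)\le f_j(\Theta(S'))$.

(c) $i\in A(S)$ if and only if $\sigma_i>1$.

*Proof.* (a) Step $k$ is strict exactly when $(1-b_k)\theta_{k-1}<1$. In that case $b_k>0$ by our standing assumption, and

$$1-(1-b_k)\theta_k=b_k[1-(1-b_k)\theta_{k-1}]>0.$$

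After a step that is not strict, no later step is strict. Hence the strict steps are $1,\dots,n$ for some $n\ge0$, and $(1-b_k)\theta_n<1$ exactly for $k\le n$. Deleting sites $k>n$ changes nothing.

(b) Adding $j$ inserts $f_j$ into a composition of nondecreasing maps. Since $f_j(\theta)\ge\theta$, the first inequality follows. Next,

$$f_i(f_j(\theta))=\max\{\theta,\ 1+b_i\theta,\ 1+b_j\theta,\ 1+b_i+b_ib_j\theta\}.$$

Thus $f_i\circ f_j\le f_j\circ f_i$ when $b_i\le b_j$, and postponing $f_j$ to the end can only increase the result.

(c) If $i\in A(S)$, then $(1-b_i)\Theta(S\setminus i)<1$ by (b). Otherwise $(1-b_i)\Theta(S\setminus i)\ge1$ by (a). The former inequality is equivalent to $\sigma_i>1$. ∎

### B. Time to the first lull

**Lemma 2.** For every $\theta>\Theta(S)$, we have $E\,T_y\le Cy^{-\theta}$ for all initial states and all $y\in(0,1]$.

We note three consequences, which will also be used in the induction. Suppose that the bound holds for $S'$ with exponent $\theta$, and let $T'_y$ be the first lull of $S'$. A new task with exponent $\beta$ competes with $S'$. Then, from every state,

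$$P(T'_y>t)\le C e^{-cty^\theta},\tag{4}$$

$$P(\tau\ge t\mid w)\le C\exp\!\big[-ct\min\{1,wt^\beta\}^\theta\big],\tag{5}$$

$$P(\tau\ge t)\le Ct^{-\beta-1/\theta}.\tag{6}$$

Equation (4) is Markov's inequality applied to successive blocks of length $Cy^{-\theta}$. Equation (5) follows because the task's priority is at least $2^{-|\beta|}wt^\beta$ during $[t/2,t)$. Integrating over $w$ gives Eq. (6).

*Proof of Lemma 2.* We use induction on the number of sites. With no site, $E\,T_y=y^{-m}$. Otherwise let $j$ have the smallest exponent $\beta$, and put $S'=S\setminus j$, so that $\Theta(S)=f_j(\Theta(S'))$. Take $\theta'>\Theta(S')$ with $\beta+1/\theta'\ne1$, and put $h=y^{-\theta'}$.

Call the stay of one task at site $j$ a *round*. Within a round, let $T'$ be the first lull of level $y$ of the isolated list $S'$, and put $D=\min\{\tau,T'\}$. If $\tau>T'$, step $T'$ is a lull of the whole list. Hence at most $D$ steps of the round occur by time $T_y$. The initial round contributes at most $Ch$ to $E\,T_y$.

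For a later round, let $q$ be the probability that it contains a lull, given the state of $S'$ at its start. Suppose that $E\,D\le Rq$ for every such state. At most one of the rounds begun by time $T_y$ contains a lull. Summing over these rounds therefore gives

$$E\,T_y\le Ch+R.\tag{7}$$

*Fixed or slowly increasing priority, $0\le\beta<1$.* If $w(T')^\beta<y$, the task is still present at step $T'$, and that step is a lull. By Jensen's inequality,

$$q\ge yE[(T')^{-\beta}]\ge cyh^{-\beta}.$$

To bound $P(D\ge t)$, apply Eq. (6) to the first half of the interval and Eq. (4) to the second half. This gives

$$E\,D\le C\sum_{t\ge1}t^{-\beta-1/\theta'}e^{-ct/h}\le C\max\{1,yh^{1-\beta}\}.$$

So Eq. (7) holds with $R=Cy^{-f_j(\theta')}$, and it suffices to take $\theta'$ close to $\Theta(S')$.

*Decreasing priority, $\beta<0$.* Here $m\ge1$, so $\theta'>1$. If the task ever has priority below $y$, its round contains a lull: this is the execution step if $\tau<\infty$, and step $T'$ otherwise. Hence, with $Q_0=1$,

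$$Z_s:=\min\{Q_{s-1},\,ys^{-\beta}\}\quad\text{satisfies}\quad E\,Z_s\le q.$$

In particular $q\ge y$. Put $\mu_s=\min\{1,M'_s,\dots,M'_{2s-1}\}$. On the event $T'\ge2s$ we have $\mu_s\ge y$, and therefore

$$Q_{2s-1}\le\min\{Q_{s-1},(2s)^{-\beta}\mu_s\}\le2^{-\beta}\frac{\mu_s}{y}Z_s.$$

The variable $Z_s$ is determined before step $s$. Given that history, Eq. (4) bounds the mean of $\mu_s\mathbf 1\{\mu_s\ge y\}$ by

$$Cye^{-cs/h}+C\int_y^\infty e^{-csz^{\theta'}}dz\le Cs^{-1/\theta'}e^{-cs/(2h)}.$$

Now $P(D\ge2s)=E[Q_{2s-1};T'\ge2s]$. Summing over dyadic $s$, we get

$$E\,D\le1+\frac{Cq}{y}\sum_{s=1,2,4,\dots}s^{1-1/\theta'}e^{-cs/h}\le1+Cqh\le C'qh.$$

So Eq. (7) holds with $R=Ch$, as required.

*Rapidly increasing priority, $\beta\ge1$.* Now every exponent is at least $1$ and $\Theta(S)=m+K$. We argue directly. Choose $\zeta\in(0,1)$ with $m+K+mK\zeta<\theta$, and put $\delta=y^\zeta$ and $N=\lceil y^{-\theta}\rceil$.

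Fix $t\in[N,2N)$. If $T_y\ge t$ and the initial task at some site $i$ is still present at step $t$, then the isolated list $S\setminus i$ has had no lull before step $N$. By induction this has probability $o(1)$ as $y\to0$. The probability that a non-initial task has priority below $\delta$ at step $t$ is at most $K\delta\sum_{a\le2N}a^{-1}=o(1)$. Both bounds are uniform in $t$ and in the initial state.

Suppose that all sites have priority at least $\delta$ at step $t$. With probability

$$q_0=\delta^{mK}(yK^{-\beta_1})^Ky^m,$$

the random priorities stay below $\delta$ for $K$ steps, the next $K$ weights are below $yK^{-\beta_1}$, and the random priorities at step $t+K$ are below $y$. The $K$ old tasks are then executed one after another, and step $t+K$ is a lull. Thus

$$P(t\le T_y\le t+K)\ge q_0\,[P(T_y\ge2N)-o(1)].$$

The left side sums over $t$ to at most $K+1$, whereas $Nq_0\to\infty$. Hence $P(T_y\ge2N)\le1/2$ from every state when $y$ is small, and $E\,T_y\le4N$. Larger $y$ are covered by monotonicity. ∎

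### C. Probability of a lull

The opposite estimate cannot hold from every state, since the list may start with very low priorities. It is enough to control the sites of $A(S)$.

**Lemma 3.** For every $\theta<\Theta(S)$, we have $P(M_t<y)\le Cy^\theta$ for all $t\ge1$, all $y\in(0,1]$, and all initial states with $x_i\ge y$ for every $i\in A(S)$.

*Proof.* Priorities at the sites of $A(S)$ increase with age. If $M_t<y$, each of these sites has therefore received a new task by step $t$. List all the sites that have done so as $j_1,\dots,j_n$, in order of increasing age at step $t$. There are finitely many possible sequences, so we fix one. Put

$$S_k=\{j_1,\dots,j_k\},\qquad \Delta_k=\Theta(S_k)-\Theta(S_{k-1}).$$

By Lemma 1, $\Delta_k\ge0$ and $\sum_k\Delta_k=\Theta(S)-m$. We retain only the indices $k_1<\dots<k_e$ with $\Delta_k>0$. For each of them, $\beta_{j_k}>0$ and

$$\Delta_k\le1-(1-b_{j_k})\Theta(S_{k-1}).\tag{8}$$

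Let $s_1>\dots>s_e$ be the steps at which the retained tasks had age $1$. Put $s_0=t$ and $d_l=s_{l-1}-s_l+1$, and fix these numbers as well.

Consider the $l$th retained task, and write $k=k_l$, $d=d_l$, $\beta=\beta_{j_k}$. It must meet two conditions.

1. Its weight satisfies $wd^\beta<y$, because its age at step $t$ is at least $d$.
2. During the $d-1$ steps $s_l,\dots,s_{l-1}-1$, only random tasks and sites of $S_{k-1}$ are executed. The task therefore reaches age $d$ in competition with the isolated list $S_{k-1}$.

Take $\theta'>\Theta(S_{k-1})$. By Eq. (5), given the history before $w$ is drawn, the two conditions hold with probability at most

$$g_l(d)=Cd^{-\beta}\int_0^y e^{-cdz^{\theta'}}dz.$$

The time intervals for different $l$ are disjoint, so these bounds multiply by successive conditioning. The random tasks at step $t$ contribute a further factor $y^m$. Summing over the $d_l$, the fixed sequence has probability at most $y^m\prod_l\sum_dg_l(d)$.

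For $0<b'<b_{j_k}$ and $u\in(0,1]$, we have $\sum_dd^{-\beta}e^{-cdu}\le Cu^{-(1-b')}$. Let $0<\varepsilon<\Delta_k$. By Eq. (8), we can choose $b'$ close to $b_{j_k}$ and $\theta'$ close to $\Theta(S_{k-1})$ so that

$$\sum_dg_l(d)\le C\int_0^yz^{-(1-b')\theta'}dz\le Cy^{\Delta_k-\varepsilon}.$$

The product is at most $Cy^{\Theta(S)-K\varepsilon}$. ∎

### D. Waiting time distributions

The two estimates determine the waiting time exponent.

**Theorem 1.** Put a new task at site $i$, with the other sites in any given state. If $\sigma_i\ge0$, then

$$P(\tau>t)=t^{-\sigma_i+o(1)}\qquad(t\to\infty).$$

The upper bound is uniform over all states. For each $\delta>0$, the lower bound is uniform over the states in which all sites of $A(S\setminus i)$ have priority at least $\delta$. If $\sigma_i<0$, then $P(\tau=\infty)>0$.

*Proof.* The upper bound is Eq. (6). For the lower bound, write $\beta=\beta_i$ and take $\delta\le1$ and $0<\theta<\Theta(S\setminus i)$. If $ws^\beta\le\delta$ for all $s\le t$, then Eq. (3) and Lemma 3 give

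$$P(\tau\le t\mid w)\le C\sum_{s\le t}(ws^\beta)^\theta.\tag{9}$$

If $\sigma_i\ge0$, then $1+\beta\theta>0$. For $w\le c_\delta t^{-\beta-1/\theta}$ with $c_\delta$ small, Eq. (9) applies and its right side is at most $1/2$. Thus $P(\tau>t)\ge\frac12c_\delta t^{-\beta-1/\theta}$, and $\theta$ may be arbitrarily close to $\Theta(S\setminus i)$.

If $\sigma_i<0$, choose $\theta$ with $\beta\theta<-1$. The right side of Eq. (9) is then at most $1/2$ for all $t$ once $w$ is small. ∎

### E. Active, neglected, and abandoned projects

Next we follow the agent over a long time. Let $N_i(t)$ be the number of executions at site $i$ up to step $t$, and write $A=A(S)$.

**Theorem 2.** From any initial state, the following hold almost surely.

(i) If $\sigma_i>1$, the project is *active*: $\liminf N_i(t)/t>0$.

(ii) If $\sigma_i<0$, the project is *abandoned*: $N_i(t)$ is bounded.

(iii) If $\sigma_i<1$, then $N_i(t)/t\to0$. If $0<\sigma_i<1$, the project is *neglected*: in addition $N_i(t)\to\infty$. If also $\beta_i\ge0$, then $N_i(t)=t^{\sigma_i+o(1)}$.

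(iv) Suppose that no $\sigma_j$ equals $1$. For $i\in A$, the rate $N_i(t)/t$ and the empirical distribution of waiting times at site $i$ converge to those of the unique stationary state of the isolated list $A$. The limiting distribution satisfies

$$P(\tau>t)=t^{-\beta_i-1/\Theta(A\setminus i)+o(1)}.\tag{10}$$

We use the martingale strong law [11]: if $\xi_n$ is adapted to $\mathcal F_n$ and $\sup_nE|\xi_n|^r<\infty$ for some $r>1$, then $n^{-1}\sum_{k\le n}(\xi_k-E[\xi_k\mid\mathcal F_{k-1}])\to0$ almost surely.

*Proof.* If $\sigma_i>0$, every task at site $i$ is executed almost surely. This follows from Eq. (5), which also covers the initial task because its priority at step $t$ is at least a constant times $t^{\beta_i}$.

(i) By Eq. (6) and Lemma 1(c), there is $\rho>1$ such that $P(\tau\ge a\mid\text{past})\le Ca^{-\rho}$ for every new task at a site of $A$. The strong law shows that the averages of the successive waiting times are bounded, which proves (i).

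The same bound gives two estimates needed below. For $\delta\in(0,1)$, define

$$G_\delta=\{x_i\ge\delta\text{ for all }i\in A\},\qquad\varepsilon(\delta)=K\sum_{a\ge1}\min\{\delta,Ca^{-\rho}\}.$$

Then $\varepsilon(\delta)\to0$ as $\delta\to0$. The $a$th term bounds the probability that a new task at a site of $A$ reaches age $a$ with priority below $\delta$. Hence the state $X_t$ satisfies

$$P(X_t\notin G_\delta)\le\varepsilon(\delta).\tag{11}$$

This holds for all $t$ if $X_1\in G_\delta$. From any other state it holds for large $t$, since the initial priorities in $A$ grow without bound. Applying the strong law to the times that successive tasks spend below $\delta$, we also get

$$\limsup_{t\to\infty}t^{-1}\#\{s\le t:X_s\notin G_\delta\}\le\varepsilon(\delta)\quad\text{a.s.}\tag{12}$$

(ii) Here $\beta_i<0$ and $A(S\setminus i)=A$. Fix $\delta$ with $\varepsilon(\delta)\le1/2$, and $\theta<\Theta(S\setminus i)$ with $\beta_i\theta<-1$. Suppose that the state is in $G_\delta$ and that the task at site $i$ has $wa^{\beta_i}\le\delta$. By Lemma 3, it is ever executed with probability at most $C\sum_{s\ge a}(ws^{\beta_i})^\theta$. So there are $w_0>0$ and $a_0$ such that it survives forever with probability at least $1/2$ whenever $w\le w_0$ or $a\ge a_0$.

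Start in $G_\delta$. With probability at least $\min\{w_0,1-\delta\}^{a_0}$, the weights drawn in the next $a_0$ steps are at most $w_0$ at site $i$ and at least $\delta$ elsewhere. This produces the situation just described. By Eq. (11), the probability of eventual abandonment is thus bounded below uniformly over all states. Lévy's zero-one law shows that it equals one.

(iii) By (ii) we may assume $0\le\sigma_i<1$. If $0<r<\sigma_i$, Eq. (6) shows that the waiting times of the new tasks at site $i$ satisfy $E(\tau_1+\dots+\tau_n)^r\le Cn$. Markov's inequality and the Borel–Cantelli lemma along powers of two give $N_i(t)\ge t^{\sigma_i-o(1)}$ when $\sigma_i>0$.

For the upper bound we count lulls. Write $\Theta=\Theta(S)=\Theta(S\setminus i)$, and take $\theta_-<\Theta<\theta_+$. Put $y=Ct^{-1/\theta_+}$, with $C$ so large that, by Lemma 2, the list $S\setminus i$ has a lull within $t$ steps with probability at least $1/2$ from every state.

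If this happens during the $t$ steps that begin with a new task at site $i$, and that task has $w<yt^{-b_i}$, then the whole list has a lull within those steps and during the task's stay. Different tasks give different lulls. For large $t$, Lemma 3 bounds the mean number of lulls up to step $2t$, so

$$\tfrac12\,yt^{-b_i}\,E\,N_i(t)\le Cty^{\theta_-}.$$

Letting $\theta_\pm\to\Theta$, we find $E\,N_i(t)\le t^{b_i+1/\Theta+o(1)}$. The exponent equals $\sigma_i$ if $\beta_i\ge0$, and it is below $1$ if $\beta_i<0$ and $\Theta>1$.

In the remaining case $\Theta=m=1$, so $A$ is empty. By Theorem 1, each new task then waits longer than $t$ with conditional probability at least $t^{-\sigma_i-o(1)}$, whatever the state. Hence $E\,N_i(t)\le t^{\sigma_i+o(1)}$. In all cases, the Borel–Cantelli lemma along powers of two turns the bound on the mean into an almost sure bound.

(iv) We first treat the isolated list $A=\{1,\dots,n\}$ by the standard minorization coupling [12]. Equation (11) applies to it because $A(A)=A$. Put $\Lambda=2(2n)^{\beta_1}$ and $I_k=(\delta\Lambda^{-k},2\delta\Lambda^{-k})$. A task with weight in $I_k$ and age at most $2n$ has priority in $(\delta\Lambda^{-k},\delta\Lambda^{1-k})$.

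Starting in $G_\delta$, require that the first new weight at each site $k$ lies in $I_k$. Require also that the second new weights, and all random priorities during $2n$ steps, lie in $I_{n+1}$. The first $n$ steps then remove the initial tasks, and the next $n$ steps execute sites $1,\dots,n$ in order. This event has a fixed probability $\kappa>0$. Given it, the final state has a law that does not depend on the start.

Run two copies from $G_{\delta_0}$, and let $\delta\le\delta_0$. In each block of $2n$ steps that both copies begin in $G_\delta$, we can merge them with probability $\kappa$. By Eq. (11), the probability $u_k$ that they remain unmerged after $k$ blocks satisfies

$$u_{k+1}\le u_k-\kappa\,[u_k-2\varepsilon(\delta)].$$

Since $\delta$ is arbitrary, the total variation distance between their laws tends to zero, uniformly on $G_{\delta_0}$. By Eq. (11) again, the laws at successive times form a Cauchy sequence. Their limit $\pi$ is the unique stationary law, and the convergence is uniform on each $G_\delta$.

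Now let $Y_s$ be the state of the sites $A$ within the full list. Let $\mathcal P$ be the transition operator of the isolated list, let $\varphi$ be a bounded measurable function, and fix $k$. By (iii), for all but $o(t)$ values of $s\le t$, no site outside $A$ is executed in the $k$ steps from $s$. For those $s$, $Y_{s+k}$ is the state that the isolated list reaches from $Y_s$. The strong law, applied along each residue class modulo $k$, gives

$$t^{-1}\sum_{s\le t}[\varphi(Y_s)-\mathcal P^k\varphi(Y_s)]\to0.$$

Use Eq. (12), and let $k\to\infty$ and then $\delta\to0$. It follows that the time average of $\varphi(Y_s)$ tends to $\pi(\varphi)$.

In particular, $N_i(t)/t\to\pi(a_i=1)$, which is positive by (i). The fraction of tasks with $\tau>u$ tends to $\pi(a_i=u+1)/\pi(a_i=1)$. By stationarity, this is $P(\tau>u)$ for a new task in the list $A$, with its competitors drawn from $\pi(\cdot\mid a_i=1)$. The uniform bounds of Theorem 1 give Eq. (10). ∎

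## III. Analysis of Specific Lists

### A. Two projects and one random task

For the list proposed in Ref. [10], take $m=1$ and $\beta_1\ge\beta_2>0$. Equation (2) gives

$$\alpha_1=1+\beta_1+\frac1{1+\min\{\beta_2,1\}},\qquad\alpha_2=1+\beta_2+\frac1{1+\min\{\beta_1,1\}}.$$

The first project is always active. The second is active above, and neglected below, the threshold

$$\beta_2=\frac{\min\{\beta_1,1\}}{1+\min\{\beta_1,1\}}.$$

For example, take $\beta_1=1$ and $\beta_2=1/4$. Either project alone with the random task would be executed at a positive rate. Together, the second is executed only $t^{3/4+o(1)}$ times in $t$ steps, although the priority of each of its tasks grows without bound.

More generally, a project with $0\le\beta<1$ that faces $m\ge1$ random tasks and $n$ projects aging at least linearly has $\alpha=1+\beta+1/(m+n)$. At $\beta=0$ this gives the values $2,3/2,4/3,\dots$, which Oliveira and Vazquez found numerically for interacting agents [13].

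### B. Barabási's model with power-law increasing priority

Finally, take $m=0$ and $L\ge2$ sites with a common exponent $\beta>0$. Then $\theta_k=1+b+\dots+b^{k-1}$ with $b=\min\{\beta,1\}$, and every site is active. By Theorem 2, the list has a unique stationary state. Define $c_1=1$ and, for $k\ge2$,

$$c_k=\begin{cases}\Gamma(1-\beta)^{\theta_{k-1}}&\text{if }\beta<1,\\[2pt] k^{k-2}/(k-1)!&\text{if }\beta=1,\\[2pt] \displaystyle\sum_{2\le a_2<\dots<a_k}(a_2\cdots a_k)^{-\beta}&\text{if }\beta>1.\end{cases}$$

**Theorem 3.** Let $\theta=\theta_{L-1}$. For $\beta\ne1$, the waiting time of a new task satisfies

$$P(\tau>t)\sim\Gamma\!\Big(1+\frac1\theta\Big)\Big(\frac{1+\beta\theta}{c_{L-1}}\Big)^{1/\theta}\,t^{-\beta-1/\theta},\tag{13}$$

in the sense that the ratio tends to one. For $\beta=1$ the right side is multiplied by $(\theta/\ln t)^{1-1/\theta}$. This holds for any given state of the other tasks, and in the stationary state.

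The proof uses the fact that exactly one task now arrives per step. Let $w_1,w_2,\dots$ be the weights of the successive arrivals. Call arrival $n$ *low* at time $u\ge n$ if $w_n(u-n+1)^\beta<y$, whether or not it has been executed. Let $U_k$ be the first time at which $k$ arrivals are low.

Before the first lull, no task is executed with priority below $y$. As priorities increase, all low arrivals are then still on the list. The first arrival appears at step $2$, so for a list of $k$ sites,

$$T_y\le1+U_k,\quad\text{with equality if all initial priorities are at least }y.\tag{14}$$

The low arrivals form an infinite-server queue, whose service times have infinite mean if $\beta\le1$. Such queues were studied in a different limit in Ref. [14]. Exponential limits for rare hitting times are classical [15], and here we need the exact rate.

**Lemma 4.** Put $p_1(y)=y$, $p_k(y)=yE(1+U_{k-1})^{-\beta}$, and $\ell=\ln(1/y)$. Then $P(U_k\le n)\le np_k$. As $y\to0$, the variable $p_kU_k$ converges in law to a unit exponential, and

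$$p_k\sim c_ky^{\theta_k}\quad(\beta\ne1),\qquad p_k\sim c_ky^k\ell^{k-1}\quad(\beta=1).\tag{15}$$

*Proof.* We use induction on $k$, starting from the geometric variable $U_1$. At time $U_k$ exactly $k$ arrivals are low, including the newest. Let $B$ be the earliest of them. Let $U^{(n)}$ be the copy of $U_{k-1}$ built from $w_{n+1},w_{n+2},\dots$.

If $B=n$, then $U_k=n+U^{(n)}$ and $w_n(1+U^{(n)})^\beta<y$. Conversely, this inequality implies $B=n$, provided that $U_k\ge n$ and no earlier arrival is low at time $n$. These two conditions depend only on $w_1,\dots,w_{n-1}$. Define

$$p_{k,d}=yE[(1+U_{k-1})^{-\beta};U_{k-1}\le d],\qquad\eta_n=y\sum_{a\le n}a^{-\beta}.$$

Then $\eta_n$ bounds the probability that some arrival is low at time $n$. For every $d\le\infty$ we obtain

$$p_{k,d}\,[P(U_k\ge n)-\eta_n]\le P(B=n,\ U_k-B\le d)\le p_{k,d}\,P(U_k\ge n).\tag{16}$$

In particular, $P(U_k\le n)\le np_{k,n}\le np_k$. We now prove Eq. (15).

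*Case $\beta<1$.* The bound $P(p_{k-1}U_{k-1}\le u)\le u$ makes $(p_{k-1}U_{k-1})^{-\beta}$ uniformly integrable. The exponential limit for $k-1$ gives $p_k\sim\Gamma(1-\beta)\,y\,p_{k-1}^\beta$, and Eq. (15) follows.

*Case $\beta>1$.* A union bound over the ages of the low arrivals gives

$$P(U_{k-1}=n)\le y^{k-1}\sum_{2\le a_2<\dots<a_{k-1}\le n}(a_2\cdots a_{k-1})^{-\beta},$$

where the sum is $1$ for $k=2$. For fixed $n$ the two sides differ by $O(y^k)$, since overcounting requires $k$ of the first $n$ weights to be below $y$. Multiply by $y(1+n)^{-\beta}$ and sum over $n$. Dominated convergence gives Eq. (15).

*Case $\beta=1$.* Put $V_1=1$ and $V_k(u)=\int_0^{\min\{u,k-1\}}V_{k-1}(v)\,dv$. We add the following statement to the induction:

$$P(U_k\le n)\sim ny^k\ell^{k-1}V_k(u)\quad\text{whenever }(\ln n)/\ell\to u\in(0,k).\tag{17}$$

It is clear for $k=1$. Summation by parts gives

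$$\frac{p_{k,d}}y=\sum_{n\le d}\frac{P(U_{k-1}\le n)}{(n+1)(n+2)}+\frac{P(U_{k-1}\le d)}{d+2}.$$

The last term and the terms with $n>1/p_{k-1}$ total $O(p_{k-1})$. In the remaining terms, substitute $v=(\ln n)/\ell$ and use Eq. (17) for $k-1$. The bound $P(U_{k-1}\le n)\le np_{k-1}$ justifies passing to the limit, and yields

$$p_{k,d}\sim y^k\ell^{k-1}V_k(u)\quad\text{whenever }(\ln d)/\ell\to u\in(0,\infty].$$

With $d=\lfloor n/\ell\rfloor$, Eq. (16) implies

$$(n-d)\,p_{k,d}\,(1-np_k-\eta_n)\le P(U_k\le n)\le np_{k,n},$$

which proves Eq. (17) for $k$.

The constant $V_k(\infty)$ is the volume of $\{0\le v_1\le\dots\le v_{k-1}:v_j\le j\text{ for all }j\}$. Its $(k-1)!$ images under permutations of the coordinates fill a union of unit cubes. These are indexed by the sequences of $k-1$ positive integers whose $j$th smallest entry is at most $j$. Such sequences are the parking functions, and there are $k^{k-2}$ of them [16]. Thus $V_k(\infty)=c_k$.

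*Exponential limit.* Write $p=p_k$ and fix $u,\zeta>0$. By Eq. (15), both $\eta_{u/p}$ and $yp^{\beta-1}$ tend to zero. Indeed, they are $O(y^{\beta^k})$ for $\beta<1$ and $O(y\ell)$ otherwise. Summing Eq. (16) with $d=\infty$ gives

$$P(pB\le u)=E\min\{pU_k,u\}+o(1).$$

Since arrival $B$ is still low at time $U_k$,

$$P\big(pB\le u,\ p(U_k-B)>\zeta\big)\le(u/p)\,y\,(\zeta/p)^{-\beta}\to0.$$

Every subsequential limit $F$ of the distribution function of $pU_k$ therefore solves $F(u)=\int_0^u[1-F(v)]\,dv$. Hence $F(u)=1-e^{-u}$. ∎

*Proof of Theorem 3.* Write $p=p_{L-1}$, and choose $y_t\to0$ with $tp(y_t)\to1$. By Eq. (15), $tp(zy_t)\to z^\theta$ for each $z>0$. Write the weight of the new task as $w=vy_tt^{-\beta}$, so that its priority at age $s$ is $vy_t(s/t)^\beta$.

Fix $v$, and divide the first $t$ steps into $J$ nearly equal blocks. For large $t$ the initial competitors are above $vy_t$. At the start of each block, all competitors are thus above this level, except with probability at most $vy_t\sum_{a\le t}a^{-\beta}=o(1)$.

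From any such state, Eq. (14) and Lemma 4 show that the block has no lull of level $zy_t$, where $z\le v$, with probability tending to $e^{-z^\theta/J}$. Bound the task's priority in each block by its values at the two ends, and then let $J\to\infty$. This gives

$$P(\tau>t\mid v)\to\exp\Big[-\int_0^1(vs^\beta)^\theta ds\Big]=\exp\Big[-\frac{v^\theta}{1+\beta\theta}\Big].$$

It remains to justify integration over $v$. By Eq. (14) and Lemma 4, there is a small $y_0$ such that $P(T_y>2/p(y))\le1/2$ from every state, for all $y\le y_0$. Survival requires that $(t/2,t]$ contain no lull of level $y=\min\{y_0,2^{-\beta}vy_t\}$. For $v\ge1$ and large $t$, Eq. (15) then gives

$$P(\tau>t\mid v)\le Ce^{-ctp(y)}\le Ce^{-cv^{\theta/2}}+Ce^{-ct}.$$

The second term contributes at most $Ce^{-ct}$ to $P(\tau>t)$. By dominated convergence,

$$P(\tau>t)\sim y_tt^{-\beta}\int_0^\infty e^{-v^\theta/(1+\beta\theta)}dv=\Gamma(1+1/\theta)(1+\beta\theta)^{1/\theta}\,y_tt^{-\beta}.$$

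Inverting Eq. (15) gives $y_t\sim(c_{L-1}t)^{-1/\theta}$, with the extra factor $(\theta/\ln t)^{1-1/\theta}$ if $\beta=1$. The dominating bound does not depend on the state, so the result also holds after averaging over the stationary law. ∎

For $\beta=1/2$ and $L=2,3,4$, Theorem 3 gives $\alpha=5/2$, $13/6$, and $29/14$. The value $\alpha=\beta+2$ of Ref. [10] is recovered only at $L=2$. As $L$ grows, $\alpha$ tends to $2$ for every $0<\beta\le1$ and to $1+\beta$ for $\beta>1$.

## IV. Conclusion

We have studied to-do lists in which the priorities of several projects vary as powers of their age. The effect of any set of competitors on the waiting time exponent reduces to a single number, the lull exponent $\Theta$ of Eq. (1). The same number separates active, neglected, and abandoned projects. Unbounded growth of priority guarantees that every task is eventually executed, but it does not guarantee its project a positive share of the agent's time. For Barabási's list with a common positive exponent, we have also found the exact amplitude of the tail for every length $L\ge2$.

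These results concern the deterministic protocol with uniform weights, and they describe cumulative distributions at large times. We have not classified the long-time behavior on the boundaries $\sigma_i=0$ and $\sigma_i=1$, nor found the tail of the finite waiting times of an abandoned project. The crossover produced by a small probability of random selection also remains open.
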